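# Coherent risk measures and max-domains of attraction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extreme expectiles, Expected Shortfall and their relatives are often estimated by converting them into quantiles. The conversion formulas are derived, one risk measure at a time, from an extreme value condition. We show that they are equivalent to that condition. Consider an integrable loss and a family of law-invariant coherent risk measures whose conversion constants exist for generalized Pareto distributions over an interval of indices. Under endpoint conditions on these constants, we prove for losses unbounded above that the risk measure is asymptotically proportional to the quantile if and only if the tail quantile function is regularly varying. We then prove, for $\gamma$ in that interval, that the risk measure has the same asymptotic exceedance probability as under the generalized Pareto distribution with index $\gamma$ if and only if the loss is in the max-domain of attraction with index $\gamma$. For $\gamma\le0$, this requires a moment bound on the weights of the risk measures. Neither linearity nor regularity in the level is assumed. The results yield the converse of the expectile–quantile proportionality relation, and a sharp distribution-free lower bound on the upper limit of this ratio. They also show that an integrable distribution is in a max-domain of attraction with $\gamma<1$ if and only if the probability that the sample maximum does not exceed its own mean has a limit in $(0,1)$.

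**Keywords:** Coherent risk measures, Expected shortfall, Expectile, Extremile, Max-domain of attraction, Mercerian theorem, Regular variation.

## 1. Introduction

Let $Y$ be an integrable loss with distribution function $F$ and quantiles $q_\tau$. Quantiles are not subadditive, and therefore not coherent in the sense of Artzner *et al.* [1]. Two standard coherent substitutes are the Expected Shortfall $\mathrm{QES}_\tau=(1-\tau)^{-1}\int_\tau^1q_u\,du$ and, for $\tau\ge1/2$, the expectile $\xi_\tau$ of Newey and Powell [23], which solves
$$\tau\,\mathbb E(Y-\xi_\tau)_+=(1-\tau)\,\mathbb E(\xi_\tau-Y)_+ .$$
Daouia, Girard and Stupfler [10] combine the two into the coherent measure $\mathrm{XES}_\tau=(1-\tau)^{-1}\int_\tau^1\xi_u\,du$.

Inference at high levels relies on conversion formulas. If $Y$ has a Pareto-type tail with index $\gamma\in(0,1)$, then, as $\tau\to1$,
$$\frac{\xi_\tau}{q_\tau}\to(\gamma^{-1}-1)^{-\gamma},\qquad \frac{\mathrm{XES}_\tau}{q_\tau}\to\frac{(\gamma^{-1}-1)^{-\gamma}}{1-\gamma},\qquad \frac{\mathbb P(Y>\xi_\tau)}{1-\tau}\to\gamma^{-1}-1. \tag{1}$$
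See Bellini *et al.* [4], Bellini and Di Bernardino [3], and [10]. The first two formulas convert values and the third converts levels. The indirect and composite estimators of [10] are built on them. Analogous formulas are known for extremiles (Daouia *et al.* [9]), distortion risk measures (El Methni and Stupfler [15]), Haezendonck–Goovaerts risk measures (Tang and Yang [24]), and the level at which Expected Shortfall matches a quantile (Li and Wang [21], Assa *et al.* [2]).

These results start from a condition on the tail. They leave open whether a conversion formula can hold outside the extreme value model, and whether its validity says anything about the tail. Converses of this kind are called Mercerian theorems. The prototype is the converse half of Karamata's theorem, which covers $\mathrm{QES}_\tau/q_\tau$ and the third formula in (1). Drasin [12], Drasin and Shea [14] and Jordan [18] extended it to other integral transforms. Embrechts [16] and Bingham and Teugels [6] treated differences, given a regularly varying normalizing function. Chapter 5 of Bingham *et al.* [5] gives an account. This theory allows general kernels and non-monotone functions, but it concerns a fixed linear convolution. A coherent risk measure is a supremum of linear functionals of the quantile function, and the maximizing weight changes with both the level and the distribution.

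We prove Mercerian theorems in this nonlinear setting. Theorem 1 shows that conversion of values is equivalent to regular variation. Theorem 2 shows that conversion of levels characterizes the Fréchet, Gumbel and Weibull domains of attraction, with no normalizing function given in advance. Both theorems include the direct implication, so a formula checked on generalized Pareto distributions holds on the whole domain of attraction.

The proofs start from the Pólya peak idea of Drasin and Shea [13]. In the linear case one would continue with Fourier analysis or the theorem of Choquet and Deny [8]. We instead replace the risk measure by a pair of inequalities over a class of kernels, a device borrowed from nonlocal elliptic equations (Caffarelli and Silvestre [7]). Coherence forces every kernel to contain an exponential smoothing, and this rules out oscillating solutions.

Section 2 states the main results. Section 3 applies them to expectiles and XES. Section 4 treats level selection and gives criteria for max-domains of attraction that involve a single probability. Section 5 concludes. All proofs are in the Appendix.

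## 2. Coherent risk measures at extreme levels

### 2.1. Model and preliminary results

Put $U(x)=q_{1-1/x}$ and $h_\gamma(s)=(e^{\gamma s}-1)/\gamma$, with $h_0(s)=s$. We write $F\in\mathcal D(\gamma)$ if $F$ is in the max-domain of attraction with index $\gamma$. By Theorem 1.1.6 of de Haan and Ferreira [11], this is equivalent to
$$\frac{U(xe^s)-U(x)}{U(xe)-U(x)}\to\frac{h_\gamma(s)}{h_\gamma(1)}\quad\text{as }x\to\infty,\text{ for all }s\in\mathbb R. \tag{2}$$
For $\gamma>0$, it is also equivalent to regular variation of $U$ with index $\gamma$. If $E$ is standard exponential, then $Z_\gamma=h_\gamma(E)$ has the generalized Pareto distribution with index $\gamma$.

We consider risk measures of the form
$$\varrho(Y)=\sup_{\phi\in\Phi}\int_0^1q_u\,\phi(u)\,du, \tag{3}$$
where $\Phi$ is a nonempty set of nondecreasing probability densities on $(0,1)$. Every law-invariant coherent risk measure that is lower semicontinuous on an atomless $L^1$ space has this form (Kusuoka [20], Filipović and Svindland [17]).

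For each $\tau$ close to $1$, let $\varrho_\tau$ be such a measure, with weight set $\Phi_\tau$. The dependence on $\tau$ need not be monotone or continuous. For $-\infty\le a\le0<b\le1$, we use the following condition.

**Condition $\mathcal R(a,b)$.** For every $\theta\in(a,b)$, the limit
$$\pi(\theta)=\lim_{\tau\to1}\frac{\mathbb P(Z_\theta>\varrho_\tau(Z_\theta))}{1-\tau}$$
exists in $(0,\infty)$. For every $\theta\in(a,0)$,
$$\sup_{\phi\in\Phi_\tau}\int_0^1\Big(\frac{1-\tau}{1-u}\Big)^{\theta}\phi(u)\,du=O(1)\quad\text{as }\tau\to1. \tag{4}$$

The condition does not involve $Y$. Requirement (4) limits the weight given to levels far below $\tau$, and is void when $a=0$. For $\theta>0$, the first requirement is equivalent to
$$\frac{\varrho_\tau(Z_\theta)}{q_\tau(Z_\theta)}\to c(\theta):=\pi(\theta)^{-\theta}.$$

**Proposition 1.** *Under $\mathcal R(a,b)$, the function $\pi$ is strictly decreasing on $(a,b)$, and $c$ is strictly convex on $(0,b)$. Moreover, $c(2\theta)\ge(1+\theta^2)c(\theta)^2$ for $0<\theta<b/2$.*

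The table lists standard examples. Its entries are direct computations on generalized Pareto distributions.

| Risk measure | $(a,b)$ | $c(\gamma)$ for $\gamma>0$ |
|---|---|---|
| Expected Shortfall | $(-\infty,1)$ | $(1-\gamma)^{-1}$ |
| Expectile | $(0,1)$ | $(\gamma^{-1}-1)^{-\gamma}$ |
| XES | $(0,1)$ | $(1-\gamma)^{-1}(\gamma^{-1}-1)^{-\gamma}$ |
| Extremile | $(-\infty,1)$ | $\Gamma(1-\gamma)(\log2)^\gamma$ |
| Haezendonck–Goovaerts, power $k\ge1$ | $(0,1/k)$ | $(1-k\gamma)^{-1}\{k((k\gamma)^{-1}-1)^k\,\mathrm B(k,\gamma^{-1}-k)\}^\gamma$ |

The extremile has the single weight $ru^{r-1}$, where $r=\log(1/2)/\log\tau$. The last row is $\inf_x\{x+(1-\tau)^{-1/k}\|(Y-x)_+\|_k\}$, and $\mathrm B$ is the Beta function. In every row, $c(0+)=1$ and $c(b-)=\infty$.

### 2.2. Main results

Our first result concerns conversion of values.

**Theorem 1.** *Assume $\mathcal R(0,b)$ with $c(0+)=1<c(b-)$, and set $c(0)=1$. Let $Y$ be integrable and unbounded above.*

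*(i) For every $\kappa<c(b-)$, we have $\varrho_\tau(Y)/q_\tau\to\kappa$ as $\tau\to1$ if and only if $U$ is regularly varying with an index $\gamma\in[0,b)$ such that $c(\gamma)=\kappa$.*

*(ii) Whether or not the ratio converges,*
$$\limsup_{\tau\to1}\frac{\varrho_\tau(Y)}{q_\tau}\ \ge\ \min_{0\le\theta<b}c(\theta).$$

The equation $c(\gamma)=\kappa$ can have two solutions. Part (i) says that the tail selects one of them and cannot alternate between the two. It also shows that the bound in (ii) is attained.

Our second result concerns conversion of levels. Its statement is invariant under changes of location and scale, and it covers light and bounded tails when $a<0$.

**Theorem 2.** *Assume $\mathcal R(a,b)$. Let $Y$ be integrable and let $\gamma\in(a,b)$. Then*
$$\lim_{\tau\to1}\frac{\mathbb P(Y>\varrho_\tau(Y))}{1-\tau}=\pi(\gamma)\quad\Longleftrightarrow\quad F\in\mathcal D(\gamma).$$

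Neither theorem assumes that $F$ is continuous, or that its tail satisfies any growth condition beyond integrability.

**Remark 1.** Subadditivity cannot be dropped. The measure $\varrho_\tau(Y)=q_{(1+\tau)/2}$ satisfies the other coherence axioms, and its exceedance ratio is $1/2$ for every continuous distribution. For $0<\gamma<1$, the quantile function
$$q_\tau=2^{\gamma\lceil-\log_2(1-\tau)\rceil}$$
gives $\varrho_\tau(Y)/q_\tau=2^\gamma$, although $U$ is not regularly varying. It also gives $\mathrm{QES}_{(1+\tau)/2}/\mathrm{QES}_\tau=2^\gamma$. Hence the denominator in Theorem 1 cannot be replaced by an arbitrary second coherent measure.

## 3. Extreme expectiles and expectile-based Expected Shortfall

Theorem 1 determines exactly when the first two formulas in (1) hold. We read their right-hand sides as $1$ when $\gamma=0$.

**Corollary 1.** *Let $Y$ be integrable and unbounded above. The following are equivalent:*

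*(i) $\xi_\tau/q_\tau$ has a finite limit;*

*(ii) $\mathrm{XES}_\tau/q_\tau$ has a finite limit;*

*(iii) $U$ is regularly varying with an index $\gamma\in[0,1)$.*

*The limits are then given by (1). In particular, $\xi_\tau\sim q_\tau$ if and only if $U$ is regularly varying with index $0$ or $1/2$.*

The last statement answers the asymptotic form of Koenker's [19] question of when expectiles are quantiles. The next result limits how far either measure can stay below the quantile.

**Corollary 2.** *Let $w_1,w_2>0$ solve $\log w_1+1+w_1=0$ and $\log w_2+2+2w_2=0$. For every integrable $Y$ that is unbounded above,*
$$\limsup_{\tau\to1}\frac{\xi_\tau}{q_\tau}\ge e^{-w_1}\approx0.7569,\qquad \limsup_{\tau\to1}\frac{\mathrm{XES}_\tau}{q_\tau}\ge(1+w_2)e^{-2w_2}\approx0.8919 .$$
*The bounds are attained by Pareto-type tails with indices $w_1/(1+w_1)\approx0.218$ and $w_2/(1+w_2)\approx0.098$, respectively.*

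## 4. Extreme level selection

### 4.1. Expected Shortfall and tail risk measures

Let $Y_\tau=q_{\tau+(1-\tau)V}$, where $V$ is uniform on $(0,1)$. Any $\varrho$ of the form (3) generates the tail risk measures $\varrho_\tau(Y)=\varrho(Y_\tau)$ of Liu and Wang [22]. The usual description of $\mathcal D(\gamma)$ requires convergence of the whole normalized law of $Y_\tau$. Theorem 2 shows that one probability is enough.

**Corollary 3.** *Let $\varrho$ be of the form (3), with $\varrho(Z_\theta)<\infty$ for all $\theta<b$, where $0<b\le1$. For integrable $Y$ and $\gamma<b$,*
$$\mathbb P(Y_\tau>\varrho(Y_\tau))\to\mathbb P(Z_\gamma>\varrho(Z_\gamma))\quad\Longleftrightarrow\quad F\in\mathcal D(\gamma).$$

When $\varrho$ is the mean, the limit is $(1-\gamma)^{1/\gamma}$. For example, an integrable distribution is in the Gumbel domain of attraction if and only if $\mathbb P(Y>\mathrm{QES}_\tau)\sim(1-\tau)/e$.

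Li and Wang [21] calibrate Expected Shortfall to a quantile through the probability equivalent level
$$\Pi_\varepsilon=\inf\{k\in[1,1/\varepsilon]:\mathrm{QES}_{1-k\varepsilon}\le q_{1-\varepsilon}\}.$$

**Corollary 4.** *For integrable $Y$, the level $\Pi_\varepsilon$ has a limit in $(1,\infty)$ as $\varepsilon\to0$ if and only if $F\in\mathcal D(\gamma)$ for some $\gamma<1$. The limit is $(1-\gamma)^{-1/\gamma}$, read as $e$ when $\gamma=0$.*

### 4.2. Extremiles and sample maxima

Let $Y_{n,n}$ be the maximum of $n$ independent copies of $Y$. Its expectation is an extremile, so Theorem 2 applies to it.

**Corollary 5.** *For integrable $Y$, the probability $\mathbb P(Y_{n,n}\le\mathbb EY_{n,n})$ has a limit in $(0,1)$ if and only if $F\in\mathcal D(\gamma)$ for some $\gamma<1$. The limit is*
$$\exp\{-\Gamma(1-\gamma)^{-1/\gamma}\},$$
*extended by continuity to $\gamma=0$, and it determines $\gamma$.*

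Thus convergence of this one sequence of probabilities, to a limit in $(0,1)$, forces the normalized maxima to converge in distribution. The Gumbel case corresponds to a limit of approximately $0.5704$.

## 5. Concluding remarks

The conversion formulas of [10] are as strong as the model used to derive them. In particular, no integrable loss that is unbounded above has a finite limiting ratio of expectile or XES to quantile unless $U$ is regularly varying. For a new family of coherent measures, it is enough to examine generalized Pareto distributions, together with (4) when $\gamma\le0$.

Our results concern population quantities and give no rates of convergence. They do not cover non-coherent measures such as the expectile-based tail conditional expectation. Second-order versions, and tests of the extreme value condition based on Corollaries 3–5, are natural next questions.

## Appendix: Proofs

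Throughout, $C$ denotes a finite constant that may change from line to line.

### A.1. The logarithmic scale

Write $\tau=1-e^{-t}$ and $f(t)=U(e^t)$ for $t>0$. The substitution $u=1-e^{-t-s}$ gives
$$\varrho_\tau(Y)=Tf(t):=\sup_{p\in\mathcal K_t}\int f(t+s)p(s)\,ds .$$
Here $\mathcal K_t$ consists of the probability densities $p(s)=e^{-t-s}\phi(1-e^{-t-s})\mathbf 1\{s>-t\}$ with $\phi\in\Phi_\tau$. Each satisfies
$$s\mapsto e^sp(s)\ \text{ is nondecreasing on }\mathbb R. \tag{5}$$
Consequently $p\le1$, and by Helly's theorem every sequence of such densities has an almost everywhere convergent subsequence. Writing $e^sp(s)=\int_{y\le s}e^y\mu(dy)$ almost everywhere shows that $p$ is the convolution of a probability measure $\mu$ with the standard exponential density.

Put $\hat p(\theta)=\int e^{\theta s}p(s)\,ds$ and $\sigma=-\log\pi$. Since $h_\theta(t+s)=h_\theta(t)+e^{\theta t}h_\theta(s)$, condition $\mathcal R(a,b)$ gives
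$$\sup_{p\in\mathcal K_t}\int h_\theta\,p\to h_\theta(\sigma(\theta)),\qquad \sup_{p\in\mathcal K_t}\hat p(\theta)=O(1),\qquad \theta\in(a,b). \tag{6}$$
For $\theta>0$, the second supremum tends to $c(\theta)$.

**Lemma 1.** *Let $t_n\to\infty$ and $g_n\to g$ pointwise, with $|g_n(s)|\le C(e^{\theta_1s}+e^{\theta_2s})$ for some $\theta_1,\theta_2\in(a,b)$. Then $\sup_{p\in\mathcal K_{t_n}}\int|g_n-g|p\to0$. If also $p_n\in\mathcal K_{t_n}$ and $p_n\to p$ almost everywhere, then $\int g_np_n\to\int gp$.*

*Proof.* Apply (6) at $\theta_i\pm\delta$ for small $\delta>0$, using Fatou's lemma for the limit $p$. The region $|s|>A$ then contributes $O(e^{-\delta A})$ uniformly. On $[-A,A]$, use dominated convergence and the bound $p\le1$. ∎

Let $\mathcal K$ be the set of almost everywhere limits of sequences $p_n\in\mathcal K_{t_n}$ with $t_n\to\infty$. Its elements satisfy (5) and have mass at most $1$. If $a<0$, they have mass $1$ by Lemma 1.

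**Proof of Proposition 1.** By Lemma 1, $c(\theta)=\max_{p\in\mathcal K}\hat p(\theta)$. A maximizing $p$ is nonzero, so $\hat p$ is strictly convex and touches $c$ from below at $\theta$. Hence $c$ is strictly convex.

Similarly, $\sigma(\theta)=\max_{p\in\mathcal K}\theta^{-1}\log\hat p(\theta)$, where the expression is read as the mean of $p$ at $\theta=0$. For nonzero $p$, this expression is strictly increasing on $(a,b)$ by Hölder's and Jensen's inequalities. So is $\sigma$.

Finally, the convolution representation gives $\hat p(\theta)=\hat\mu(\theta)/(1-\theta)$, and $\hat\mu(2\theta)\ge\hat\mu(\theta)^2$. Therefore $c(2\theta)\ge c(\theta)^2(1-\theta)^2/(1-2\theta)\ge(1+\theta^2)c(\theta)^2$. ∎

### A.2. Random walks with variable steps

Fix $\beta_+,\beta_->0$ and put $W(s)=e^{\beta_+s}+e^{-\beta_-s}$. We use three definitions.

- A class $\mathcal M$ of probability densities is *regular* if there are $\lambda,M>0$ such that $e^{\lambda s}p(s)$ is nondecreasing and $\int Wp\le M$ for all $p\in\mathcal M$.
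- An *$\mathcal M$-walk* is a process $(X_n)$ with a fixed starting point whose increments, given the past, have densities in $\mathcal M$.
- A Borel function $u$ with $|u|\le CW$ is *$\mathcal M$-superharmonic* if, for every $x$, some $p\in\mathcal M$ satisfies $\int u(x+s)p(s)\,ds\le u(x)$.

Given such a $u$ and $\varepsilon>0$, there is an $\mathcal M$-walk from any starting point for which $u(X_n)+\varepsilon2^{-n}$ is a supermartingale. To construct it, take a countable subset of $\mathcal M$ that is dense for the norm of $L^1(W\,ds)$. At step $n+1$, use its first element that satisfies the defining inequality up to $\varepsilon2^{-n-1}$. All estimates below are uniform over walks, so we let $\varepsilon\to0$ without further mention.

**Lemma 2.** *Let $\mathcal M$ be regular with nonnegative means. For an $\mathcal M$-walk started at $x\le z$, the time $\nu=\min\{n:X_n\ge z\}$ is almost surely finite, and $\mathbb Ee^{\beta_+(X_\nu-z)}\le C$, where $C$ depends only on $\mathcal M$. The reflected statement holds for nonpositive means.*

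*Proof.* Take $z=0$ and $\beta=\beta_+$. The densities are bounded by $\lambda$, so each step has modulus at least $1/(4\lambda)$ with conditional probability at least $1/2$. The means are nonnegative and $e^y-1-y>0$ for $y\ne0$. Hence there is $\eta\in(0,1)$ with $\hat p(\beta/2)\ge1+\eta$ on $\mathcal M$.

Let $V(y)=\eta e^{\beta y}-Me^{\beta y/2}$. For $y\le0$, we have $V(y)\le0$ and
$$\int V(y+s)p(s)\,ds-V(y)\le\eta M(e^{\beta y}-e^{\beta y/2})\le0 .$$
Since $V(y)\ge\eta e^{\beta y}/2-M^2/(2\eta)$ everywhere, it follows that $\mathbb Ee^{\beta X_{n\wedge\nu}}\le M^2/\eta^2$.

The submartingale $X_{n\wedge\nu}$ therefore converges almost surely. Steps of modulus at least $1/(4\lambda)$ occur infinitely often, so $\nu<\infty$. Fatou's lemma gives the moment bound. The same proof applies after reflection. ∎

**Lemma 3.** *Let $u$ be bounded below, and put $m=\inf u$.*

*(i) If $u$ is superharmonic for a regular class with nonnegative means, then $\int_z^{z+1}(u-m)\to0$ as $z\to+\infty$. For nonpositive means, this holds as $z\to-\infty$. If also $u\ge0$ and $e^{\gamma x}u(x)$ is monotone for some $\gamma$, then $u(z)\to m$ at the same end.*

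*(ii) If $u$ is superharmonic for a regular class of each kind, then $u=m$ almost everywhere.*

*Proof.* Choose $s_0$ so that every density gives mass at least $1/2$ to $[-s_0,s_0]$. Monotonicity of $e^{\lambda s}p(s)$ gives
$$p(s)\ge(4s_0)^{-1}e^{-\lambda(s+s_0)},\qquad s\ge s_0 .$$
Choose $A$ so that the overshoot in Lemma 2 is at most $A$ with probability at least $1/2$, and fix $B\ge A+s_0$.

For nonnegative means, start at $x\le z-B$. For nonpositive means, start at $x\ge z-B$. Let $\nu$ be the first time the walk reaches or crosses $z-B$. With probability at least $1/2$, $X_\nu$ is within $A$ of $z-B$. On that event, the conditional density of $X_{\nu+1}$ on $[z,z+1]$ is bounded below by a positive constant. Optional stopping gives
$$u(x)-m\ge\eta\int_z^{z+1}(u-m),$$
where $\eta>0$ does not depend on $x$ or $z$.

Taking $u(x)$ close to $m$ proves the integral statement in (i). Under the extra hypothesis, $u\ge e^{-|\gamma|\delta}u(z)$ on an interval of length $\delta$ adjacent to $z$, for any $\delta>0$. This gives the pointwise limit. In (ii), a common choice of $B$ makes the displayed inequality hold for all $x$ and $z$. ∎

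### A.3. Proof of Theorem 1

In this subsection we assume $\mathcal R(0,b)$ and that $Y$ is unbounded above. Since $\phi(u)\le1/(1-u)$, replacing $Y$ by $\max(Y,1)$ changes $Tf$ by at most $\mathbb E(1-Y)_+/\mathbb P(Y\ge1)$, which is $o(f)$. We may thus assume $f\ge1$ on $(0,\infty)$, and we set $f=0$ elsewhere.

Put $g_t(s)=f(t+s)/f(t)$, and define the Matuszewska indices
$$\overline\gamma=\inf\Big\{\theta:\sup_{t\ge1,\,s\ge0}e^{-\theta s}g_t(s)<\infty\Big\},\qquad \underline\gamma=\sup\Big\{\theta:\inf_{t\ge1,\,s\ge0}e^{-\theta s}g_t(s)>0\Big\}.$$
They satisfy $0\le\underline\gamma\le\overline\gamma\le\infty$, and are unchanged if $t\ge1$ is replaced by $t\ge t_0$ for any $t_0\ge1$. Let $k_-$ and $k_+$ be the lower and upper limits of $Tf/f$.

**Lemma 4.** *Suppose $\overline\gamma<b$, $t_n\to\infty$ and $g_{t_n}(s)\to e^{\theta s}$ for all $s$. Then $Tf(t_n)/f(t_n)$ tends to $c(\theta)$ if $0<\theta<b$, and to $1$ if $\theta=0$ and $c(0+)=1$.*

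*Proof.* For $\theta>0$, apply Lemma 1 on $[-A,\infty)$. The remaining half-line contributes at most $g_{t_n}(-A)\to e^{-\theta A}$. Let $A\to\infty$.

For $\theta=0$, Lemma 1 applied to $(g_{t_n}-1)_+$ shows that the upper limit is at most $1$. For the lower limit, restrict to $[-A,A]$, use $1\ge2e^{\delta s}-e^{2\delta s}$, and let $A\to\infty$. This gives the bound $2c(\delta)-c(2\delta)$, which tends to $1$ as $\delta\downarrow0$. ∎

**Lemma 5.** *Let $0<\theta<\theta'<b$ and $A\ge0$ satisfy*
$$c(\theta)-c(\theta')e^{-(\theta'-\theta)A}>\max(k_+,1).$$
*Then there is $t_1$ such that*
$$g_t(s)\le\frac{e^{\theta(s+A)}}{1-e^{-\theta(t-t_1)}},\qquad t>t_1,\ s\ge0 .$$
*In particular, $c(b-)>\max(k_+,1)$ implies $\overline\gamma<b$.*

*Proof.* We have $e^{\theta(s\wedge A)}\ge e^{\theta s}-e^{-(\theta'-\theta)A}e^{\theta's}$. Hence there are $k''>k'>1$ and $t_1>0$ such that, for $t\ge t_1$,
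$$Tf(t)\le k'f(t),\qquad \sup_{p\in\mathcal K_t}\int e^{\theta(s\wedge A)}p(s)\,ds\ge k''.$$
Fix $t_2>t_1$ and put $\psi(x)=e^{\theta(x\wedge(t_2+A))}-e^{\theta t_1}$. On $(t_1,t_2]$,
$$T\psi(x)\ge k''e^{\theta x}-e^{\theta t_1}\ge k''\psi(x).$$

Let $\delta=\inf_{x>t_1}f(x)/\psi(x)>0$. Then $f\ge\delta\psi$ everywhere, so $f\ge(k''/k')\delta\psi$ on $(t_1,t_2]$. The infimum is therefore equal to the infimum over $x>t_2$, which gives $\delta\ge f(t_2)e^{-\theta(t_2+A)}$. Take $t_2=t+s$ in the inequality $f(t)\ge\delta\psi(t)$. ∎

The next lemma is a form of the Pólya peak argument of [13].

**Lemma 6.** *If $\overline\gamma<b$, then $k_-\le c(\theta)\le k_+$ for every positive $\theta\in[\underline\gamma,\overline\gamma]$.*

*Proof.* Put $v(t)=\log f(t)-\theta t$ if $c(\theta)>k_+$, and $v(t)=\theta t-\log f(t)$ if $c(\theta)<k_-$. We claim that in either case there are $A,\eta>0$ and $t_0>A+1$ such that
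$$\text{for each }t\ge t_0,\text{ some }t'\text{ satisfies }|t'-t|\le A\text{ and }v(t')\le v(t)-\eta. \tag{7}$$

Otherwise there are $t_n\ge2n$ with $v(t_n+s)\ge v(t_n)-1/n$ for $|s|\le n$. In the first case,
$$g_{t_n}(s)\ge e^{\theta s-1/n}\mathbf 1\{|s|\le n\},$$
so Lemma 1 gives $k_+\ge c(\theta)$. In the second case, for $\theta_1\in(\overline\gamma,b)$,
$$g_{t_n}(s)\le e^{\theta s+1/n}+e^{1-\theta n}+Ce^{\theta_1s}\mathbf 1\{s>n\},$$
so $k_-\le c(\theta)$. Both are contradictions, and (7) follows.

Since $\overline\gamma<\infty$, the oscillation of $v$ on subintervals of $[1,\infty)$ of length $A$ is bounded by a constant $C_A$. Iterate (7) from a point $t\ge t_0$. As $v$ is locally bounded, the resulting sequence either tends to $+\infty$ or falls below $t_0$. Accordingly,
$$v(t')\le v(t)-\eta|t'-t|/A+C_A$$
holds either for all $t'\ge t$ or for all $t'\in[t_0,t]$.

Suppose the first alternative holds at $t$ and the second at some $t'>t$. Adding the two inequalities gives $t'-t\le AC_A/\eta$. Thus one alternative holds at all sufficiently large points. This means that $\overline\gamma\le\theta-\eta/A$ or $\underline\gamma\ge\theta+\eta/A$, contrary to the choice of $\theta$. ∎

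**Proposition 2.** *Suppose $Tf/f\to\kappa$ and $c(b-)>\max(\kappa,1)$. Then $\overline\gamma<b$. If $\gamma:=\overline\gamma>0$, then $c(\gamma)=\kappa$ and $g_t(s)\to e^{\gamma s}$ for all $s$.*

*Proof.* Lemma 5 gives $\overline\gamma<b$. Let $\overline\gamma>0$. Lemma 6 and the strict convexity of $c$ force $\underline\gamma=\overline\gamma=\gamma$ and $c(\gamma)=\kappa$. Hence, for every $\varepsilon>0$,
$$g_t(s)\le C_\varepsilon e^{\gamma s+\varepsilon|s|},\qquad t\ge1,\ s\in\mathbb R. \tag{8}$$
By Helly's theorem, it suffices to identify an arbitrary pointwise limit $g$ of $g_{t_n}$, where $t_n\to\infty$.

Fix $x$. The supremum of $\int g_{t_n}(x+s)p(s)\,ds$ over $\mathcal K_{t_n+x}$ tends to $\kappa g(x)$. Taking near-maximizers and using Lemma 1, we find $p\in\mathcal K$ with
$$\int g(x+s)p(s)\,ds=\kappa g(x). \tag{9}$$
Taking near-maximizers of $\hat p(\theta)$ instead, we find for each $\theta\in(0,b)$ some $p\in\mathcal K$ with
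$$\hat p(\theta)=c(\theta),\qquad\int g(x+s)p(s)\,ds\le\kappa g(x). \tag{10}$$

Put $\ell(x)=e^{-\gamma x}g(x)$ and $m=\inf\ell$. Consider all $p$ that satisfy (5), $\hat p\le c$ and $\hat p(\gamma)=\kappa$. The tilted densities $e^{\gamma s}p(s)/\kappa$ form a regular class, with means $\hat p'(\gamma)/\kappa$. By (10) at $\theta=\gamma$, the function $\ell$ is superharmonic for this class.

*Case 1: $c(\theta)<\kappa$ for some $\theta\in(0,b)$.* Convexity of $\hat p$ shows that all these means have the sign of $\gamma-\theta$. By Lemma 3(i), $\ell\to m$ at $+\infty$ if $\theta<\gamma$, and at $-\infty$ if $\theta>\gamma$. Together with (8), this shows that for every $y>m$,
$$K=\sup_xe^{-\theta x}\big(g(x)-ye^{\gamma x}\big)_+<\infty .$$
Inserting $g(x)\le ye^{\gamma x}+Ke^{\theta x}$ into (9) gives $K\le Kc(\theta)/\kappa$. Hence $K=0$, and $\ell\equiv m$.

*Case 2: $\gamma$ minimizes $c$.* Fix $x$, take $\theta_j\downarrow\gamma$, and let $p_j$ satisfy (10) at $\theta_j$. Since $\hat p_j(\theta_j)\ge c(\gamma)\ge\hat p_j(\gamma)$, we have $\hat p_j'(\theta_j)\ge0$. Pass to an almost everywhere limit $p$. The bound $\hat p_j\le c$ gives locally uniform convergence of the transforms and their derivatives on $(0,b)$. Thus $\hat p(\gamma)=\kappa$ and $\hat p'(\gamma)\ge0$. Fatou's lemma preserves the inequality in (10).

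Hence $\ell$ is superharmonic for the subclass with nonnegative means. Taking $\theta_j\uparrow\gamma$ gives the same conclusion for nonpositive means. By Lemma 3(ii), $\ell=m$ almost everywhere, and then everywhere because $g$ is monotone.

In both cases $\ell\equiv\ell(0)=1$. ∎

**Proof of Theorem 1.** If $U$ is regularly varying with index $\gamma<b$, then $\overline\gamma=\gamma$ by Potter's bounds ([5], Theorem 1.5.6). Lemma 4 gives the direct implication in (i).

We next note a consequence of $\overline\gamma=0$. In that case $\log f(t)=o(t)$, so there are $t_n\ge2n$ with $f(t_n+n)\le e^{1/n}f(t_n-n)$. Lemma 4 then gives $k_-\le1\le k_+$.

For (ii), we may assume $k_+\le1$. Then $\overline\gamma<b$ by Lemma 5. Lemma 6 and the preceding observation give $k_+\ge c(\overline\gamma)$.

For the converse in (i), Proposition 2 leaves only the case $\overline\gamma=0$, in which $\kappa=1$. We must show that $g_t\to1$.

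Suppose first that $c(\theta)<1$ for some $\theta$. Let $g$ be a pointwise limit of $g_{t_n}$, where $t_n\to\infty$, and let $y>g(-\infty)$. Then $K=\sup_xe^{-\theta x}(g(x)-y)_+$ is finite. For large $n$, the functions $(g_{t_n}-y)_+$ vanish on a fixed left half-line, so Lemma 1 applies to them. It yields $g(x)\le y+Kc(\theta)e^{\theta x}$. Hence $K=0$, and $g\equiv1$.

Suppose instead that $c\ge1$. Proposition 1 gives $c(\theta)\ge1+\theta^2/4$. For small $\theta$, Lemma 5 therefore applies with $\theta'=b/2$ and $A=\theta^{-1/2}$. For $s\ge0$,
$$1\le\limsup_{t\to\infty}g_t(s)\le e^{\theta s+\sqrt\theta}.$$
Letting $\theta\downarrow0$ completes the proof. ∎

### A.4. Proof of Theorem 2

Since $\mathbb P(Y>y)\le e^{-t}$ if and only if $y\ge f(t)$, the limit in Theorem 2 is equivalent to
$$f(t+\sigma(\gamma)-\delta)\le Tf(t)<f(t+\sigma(\gamma)+\delta)\quad\text{for each }\delta>0\text{ and all large }t. \tag{11}$$

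When $\gamma\le0$, we use the following notation. Fix $\beta>0$ with $a<\gamma-\beta$ and $\beta<b$, and put
$$w(s)=\max(e^{\beta s},e^{(\gamma-\beta)s}),\qquad f_1(t)=f(t\vee1),\qquad d_j=f(j+1)-f(j)\quad(j\ge1).$$
Note that $w\ge1$ and $w(s+s')\le w(s)w(s')$.

Truncation has a negligible effect in this case. Let $p\in\mathcal K_t$ correspond to $\phi$, and let $\theta\in(a,0)$. Monotonicity of $\phi$ gives
$$(e^{-1}-e^{-2})\,\phi(1-e^{-1})\le\int_{s<2-t}p\le e^{\theta(t-2)}\hat p(\theta).$$
Since $Y$ is integrable, it follows that
$$0\le Tf_1(t)-Tf(t)=O(e^{\theta t})\quad\text{for every }\theta\in(a,0). \tag{12}$$

**Lemma 7.** *Let $\gamma\le0$. Let $\mathcal M$ be the class of probability densities satisfying (5), $\int h_\gamma p=0$ and $\int wp\le M$. Suppose that $g$ is nondecreasing, $g(0)=0$, $|g|\le Cw$, and both $g$ and $-g$ are $\mathcal M$-superharmonic. Then $g=Bh_\gamma$ for some $B\ge0$.*

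*Proof.* Adding a constant or a multiple of $h_\gamma$ preserves superharmonicity.

*Case $\gamma=0$.* Start a walk at $x\in(y,z)$, and let $\nu$ be its exit time from this interval. By Lemma 2, both overshoots have bounded exponential moments of order $\beta$. Optional stopping therefore applies to the walk and to all the functions used below. In particular,
$$\mathbb EX_\nu=x,\qquad \mathbb P(X_\nu\ge z)=\frac{x-y+O(1)}{z-y}.$$

Using $g$ on $(0,L)$ gives $g(x)\ge(x-C)g(L)/L-C$. Fixing $x>C$ shows that $B=\limsup_{L\to\infty}g(L)/L$ is finite. The same inequality then shows that $g(x)-Bx$ is bounded below on $[0,\infty)$. Thus $g(x)/x\to B$ at $+\infty$.

Likewise, using $-g$ on $(-L,0)$ shows that $g(x)/x$ has a finite limit $B'$ at $-\infty$. Using $-g$ on $(-L,L)$, starting from $0$, gives $0\ge(B'-B)L/2+o(L)$. Hence $B'\le B$.

Put $u(x)=g(x)-Bx$. For each $\delta>0$ and large $L$, we have $u(y)\ge-\delta|y|$ on $(-\infty,-L]$. Optional stopping on $(-L,0)$ gives, for fixed $x<0$,
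$$u(x)\ge-C-\delta\,\mathbb E[|X_\nu|;X_\nu\le-L]\ge-C-\delta(|x|+C).$$
Letting $\delta\to0$, we see that $u$ is bounded below on $\mathbb R$. By Lemma 3(ii), it is constant almost everywhere. Monotonicity gives $g(x)=Bx$ everywhere.

*Case $\gamma<0$.* Here $\hat p(\gamma)=\hat p(0)=1$, so $\hat p'(\gamma)<0<\hat p'(0)$. Thus $\mathcal M$ has positive means. The class $\widetilde{\mathcal M}=\{e^{\gamma s}p(s):p\in\mathcal M\}$ is regular, with $\beta_+=\beta-\gamma$ and $\beta_-=\beta$, and has negative means. If $u$ is $\mathcal M$-superharmonic, then $e^{-\gamma x}u(x)$ is $\widetilde{\mathcal M}$-superharmonic.

For $z>1$, apply optional stopping to $e^{-\gamma x}(g(x)-g(z))$ on $(0,z)$, starting from $1$. This function is nonnegative at an upper exit. At a lower exit it is at least $-Ce^{-\beta x}-g(z)$. By Lemma 2,
$$e^{-\gamma}(g(1)-g(z))\ge-C-g(z).$$
Since $e^{-\gamma}>1$, it follows that $g(\infty)<\infty$.

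The nonnegative function $\ell(x)=e^{-\gamma x}(g(\infty)-g(x))$ is $\widetilde{\mathcal M}$-superharmonic. By Lemma 3(i), it tends to $m=\inf\ell$ at $-\infty$. For $y>m$, consider
$$u(x)=ye^{\gamma x}+g(x)-g(\infty).$$
This function is $\mathcal M$-superharmonic, is positive near $-\infty$, and tends to $0$ at $+\infty$. It is therefore bounded below, and Lemma 3(i) gives $\inf u=0$. Hence $\ell\le y$. We conclude that $\ell\equiv m$, which is the claim. ∎

**Direct implication.** For $\gamma>0$, Lemma 4 gives $Tf/f\to e^{\gamma\sigma(\gamma)}$, and (11) follows from regular variation.

For $\gamma\le0$, (2) holds locally uniformly, and $d_{j+1}/d_j\to e^\gamma$. Hence $d_i\le Cd_jw(i-j)$ for all $i\ge1$ and all large $j$. Summing, we see that
$$\frac{f_1(t+s)-f(t)}{f(t+1)-f(t)}$$
is bounded in modulus by $Cw(s)$ for large $t$. The denominator is $e^{\gamma t+o(t)}$, so the error in (12) is negligible. Lemma 1 and (6) give
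$$\frac{Tf(t)-f(t)}{f(t+1)-f(t)}\to\frac{h_\gamma(\sigma(\gamma))}{h_\gamma(1)}.$$
Together with (2), this implies (11).

**Converse implication.** Assume (11). Then $f$ is not eventually constant.

*Step 1: reduction to an exact equation.* By (11), there are $\delta_t\to0$ such that, for large $t$,
$$Tf(t-\sigma(\gamma)-\delta_t)\le f(t)\le Tf(t-\sigma(\gamma)+\delta_t)<\infty .$$
Define a new risk measure at level $t$ as a convex combination of the measures at these two levels, chosen so that its value at $Y$ is $f(t)$. It has the form (3). The new family satisfies $\mathcal R(a,b)$, with $\sigma(\theta)$ replaced by $\sigma(\theta)-\sigma(\gamma)$. We may therefore assume
$$\sigma(\gamma)=0,\qquad Tf(t)=f(t)\ \text{ for all large }t. \tag{13}$$
By Proposition 1, $\sigma(\theta)$ now has the sign of $\theta-\gamma$.

*Step 2: exclusion of slower growth.* Let $\theta\in(a,\gamma)$. We claim that neither of the following can occur:

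- $\theta>0$ and $f(t)=o(e^{\theta t})$;
- $\theta<0$, $f(\infty)<\infty$ and $f(\infty)-f(t)=o(e^{\theta t})$.

Suppose one of them does. For $\varepsilon>0$, the function $v_\varepsilon=f-\varepsilon h_\theta$ then has a finite supremum $S_\varepsilon$ on $(0,\infty)$, strictly larger than its limit at infinity. Since $\sigma(\theta)<0$, there are $\delta>0$ and $t_1$ such that $Th_\theta(t)\le h_\theta(t-\delta)$ and $Tf(t)=f(t)$ for $t\ge t_1$. Applying $T$ to $f\le S_\varepsilon+\varepsilon h_\theta$ gives
$$v_\varepsilon(t)\le S_\varepsilon-\varepsilon\{h_\theta(t)-h_\theta(t-\delta)\},\qquad t\ge t_1 .$$
The supremum is therefore not approached on $[t_1,\infty)$, so $S_\varepsilon\le f(t_1)$. Letting $\varepsilon\to0$ gives $f\le f(t_1)$, a contradiction.

*Step 3: the case $\gamma>0$.* By Step 2, $f$ is unbounded and $\overline\gamma>0$. Also, $c(\gamma)=1<c(\theta)$ for $\theta>\gamma$, so $c(b-)>1$ by convexity. Proposition 2 applies with $\kappa=1$. It shows that $U$ is regularly varying, with a positive index at which $\sigma$ vanishes. That index is $\gamma$.

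*Step 4: limits of increments when $\gamma\le0$.* Suppose integers $j_n\to\infty$ and numbers $D_n>0$ satisfy
$$d_i\le D_nw(i-j_n)\quad\text{for all }i\ge1. \tag{14}$$
Then $g_n(s)=\{f_1(j_n+s)-f(j_n)\}/D_n$ satisfies $|g_n|\le Cw$. We claim that every pointwise subsequential limit $g$ is a nonnegative multiple of $h_\gamma$.

Some $d_i$ is positive, so (14) gives $D_n\ge C^{-1}e^{(\gamma-\beta)j_n}$. By (12) with $\theta<\gamma-\beta$ and by (13),
$$\sup_{p\in\mathcal K_{j_n+x}}\int g_n(x+s)p(s)\,ds=g_n(x)+o(1)$$
for each $x$. Near-maximizers of $\int h_\gamma p$ yield $p\in\mathcal K$ with
$$\int h_\gamma p=0,\qquad \int g(x+s)p(s)\,ds\le g(x).$$
Near-maximizers of the supremum itself yield $p\in\mathcal K$ with
$$\int h_\gamma p\le0,\qquad \int g(x+s)p(s)\,ds=g(x).$$

Translate this second density to the right until $\int h_\gamma p=0$. The translation is uniformly bounded by (6), and it preserves (5). Since $g$ is nondecreasing, it does not decrease the integral of $g$. Thus $g$ and $-g$ are superharmonic for a class as in Lemma 7, and the claim follows.

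*Step 5: the limits are nonzero.* We have $c(\theta)>1$ for all $\theta\in(0,b)$. If $f$ is unbounded, Lemma 5 gives $f(t)=O(e^{\beta t/2})$. If $f$ is bounded above, this is immediate. Hence
$$D(j)=\max_{i\ge1}\frac{d_i}{w(i-j)}$$
is finite and positive, and is attained at some $i(j)$. We show that $i(j)-j$ is bounded.

If $i(j)$ is bounded along a subsequence, maximality gives $d_i\le Ce^{(\gamma-\beta)i}$ for $i\le j$, and therefore for all $i$. This contradicts Step 2 with $\theta=\gamma-\beta/2$. Thus $i(j)\to\infty$.

Maximality and submultiplicativity give
$$\frac{d_i}{d_{i(j)}}\le\frac{w(i-j)}{w(i(j)-j)}\le w(i-i(j)). \tag{15}$$
Step 4 therefore applies with centres $i(j)$ and normalizers $d_{i(j)}$. Each limit has $g(1)=1$, so
$$\frac{d_{i(j)+1}}{d_{i(j)}}\to e^\gamma,\qquad \frac{d_{i(j)-1}}{d_{i(j)}}\to e^{-\gamma}.$$
If $i(j)-j\to+\infty$ along a subsequence, (15) bounds the second ratio by $e^{-\beta}<e^{-\gamma}$. If $i(j)-j\to-\infty$, it bounds the first by $e^{\gamma-\beta}<e^\gamma$. Both are impossible, so $i(j)-j$ is bounded.

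Now apply Step 4 with centres $j$ and normalizers $D(j)$. Since $i(j)-j$ is bounded and $d_{i(j)}\ge D(j)$, every subsequential limit is $Bh_\gamma$ with $B>0$. Convergence is locally uniform, because the functions are monotone and the limit is continuous. Writing a real $t$ as its integer part plus a bounded remainder, we obtain
$$\frac{f(t+s)-f(t)}{f(t+1)-f(t)}\to\frac{h_\gamma(s)}{h_\gamma(1)}.$$
This is (2). ∎

### A.5. Proofs of the corollaries

**Corollaries 1 and 2.** Apply Theorem 1 with the constants in (1). Put $y=\gamma/(1-\gamma)$. The derivative of $\log c(\gamma)$ is $\log y+1+y$ for expectiles and $\log y+2+2y$ for XES. Setting these to zero gives the stated minima. For expectiles, $c(\gamma)=1$ exactly when $\gamma\in\{0,1/2\}$. ∎

**Corollary 3.** The sets $\mathcal K_t$ do not depend on $t$, and their elements are supported on $(0,\infty)$. Thus (4) holds, and $\pi(\theta)=\mathbb P(Z_\theta>\varrho(Z_\theta))$. This probability is positive for $0<\theta<b$ by assumption, and then for $\theta\le0$ by Jensen's inequality. Since $\varrho(Y_\tau)\ge q_\tau$, we have
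$$\mathbb P(Y_\tau>\varrho(Y_\tau))=\frac{\mathbb P(Y>\varrho(Y_\tau))}{1-\tau}.$$
Apply Theorem 2 with $a=-\infty$. ∎

**Corollary 4.** For Expected Shortfall, $\sigma(\gamma)=-\gamma^{-1}\log(1-\gamma)$ maps $(-\infty,1)$ onto $(0,\infty)$. By monotonicity of $\tau\mapsto\mathrm{QES}_\tau$, the convergence $\Pi_\varepsilon\to e^{\sigma(\gamma)}$ is equivalent to (11) with the strict and weak inequalities interchanged. Either version implies $f(t)<f(t+\delta)$ for each $\delta>0$ and all large $t$. The two versions are therefore equivalent, and Theorem 2 applies. ∎

**Corollary 5.** Take $\varrho_\tau(Y)=\mathbb EY_{n,n}$ with $n=\lfloor1/(1-\tau)\rfloor$. Its weight is $nu^{n-1}$, and for every $\theta<1$,
$$\hat p(\theta)=(1-\tau)^\theta n\,\mathrm B(n,1-\theta)\to\Gamma(1-\theta).$$
By convexity, the derivatives at $0$ also converge. Hence $\mathcal R(-\infty,1)$ holds with $\pi(\theta)=\Gamma(1-\theta)^{-1/\theta}$. This function maps $(-\infty,1)$ bijectively onto $(0,\infty)$.

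Finally, $\mathbb P(Y_{n,n}\le\mathbb EY_{n,n})=F(\mathbb EY_{n,n})^n$ tends to $e^{-\pi(\gamma)}$ if and only if $n\,\mathbb P(Y>\mathbb EY_{n,n})\to\pi(\gamma)$. Apply Theorem 2. ∎
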